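\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\title{Edge Cycles of AdaBoost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent AdaBoost moves a weight vector around a probability simplex, but its cycles are often detected through one number per iteration, the edge. We show that this number controls the whole vector. If the edges take $k$ values, then the weights take finitely many values, and for a fixed data set their number is bounded by a polynomial in $k$. So for any fixed rule of hypothesis selection, cycling edges force cycling weights and cycling mistakes. This requires no condition on the pattern of mistakes and no arithmetic assumption, and it extends to edges that approach a cycle at a summable rate when there are no limiting ties. We then show that a single multiplicative relation characterizes the edge cycles that occur for some weak learner, and we find every limit in $(0,1)$ that the edges of Optimal AdaBoost can have.
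\end{abstract}

\section{Introduction}
The AdaBoost algorithm of Freund and Schapire \cite{adaboost} builds a classifier by repeatedly choosing a weak hypothesis and shifting weight onto the data points it misclassifies. Rudin, Daubechies, and Schapire \cite{rudin} treated this reweighting as a dynamical system. They found stable cycles in it and used one to show that the algorithm need not maximize the margin. Further properties of cycles appear in \cite{smooth}, and Belanich and Ortiz \cite{ortiz} studied time averages under a no-ties condition. Whether the weights always converge to a cycle was asked in \cite{cycle} and answered in the negative by Wang in 2026 \cite{wang}. It is therefore natural to look for conditions that do force a cycle.

Snedeker \cite{sned} proposed to read the dynamics from the edges. The final theorem of that paper says that when the edges cycle, two histories of the algorithm that agree at one iteration agree at all of them. It rests on three assumptions. No data point is misclassified twice in a row, certain ratios of weights are rational, and, in the proof, the edges are periodic points of the Farey map.

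In this paper we remove all three. Theorem~\ref{thm:finite} shows that finitely many edge values confine all histories through a given weight vector to one finite set of explicitly bounded size. Periodicity and uniqueness follow for every fixed selection rule, and an example shows that they can fail if ties are broken freely. Theorem~\ref{thm:limit} carries this over to limit cycles. Wang's counterexample shows that its hypothesis on ties cannot be dropped.

We start by examining how far the Farey map describes the cycles of AdaBoost. We then state the two theorems above, and use them to find all edge cycles in Theorem~\ref{thm:class} and all constant limiting edges of Optimal AdaBoost in Theorem~\ref{thm:const}. The longer proofs are collected in Appendix~\ref{app}.

\section{Preliminaries}
Fix $n\geq2$ data points $x_i$ with labels $y_i\in\{\pm1\}$. A hypothesis $h$ enters the algorithm only through its \textbf{mistake dichotomy} $\eta=(y_ih(x_i))_{i=1}^n$. Let $\cH\subset\{\pm1\}^n$ be the set of available dichotomies, let $m=|\cH|$, and let $\Delta$ be the closed probability simplex in $\mathbb{R}^n$. Products and quotients of vectors are taken coordinatewise, $\one$ is the all-ones vector, and $\ip{\cdot}{\cdot}$ is the inner product.

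\begin{definition}[run]
A \textbf{run} of AdaBoost is a sequence $(w_t,\eta_t)_{t\geq0}$ in $\Delta\times\cH$ whose \textbf{edges} $r_t=\ip{w_t}{\eta_t}$ lie in $(0,1)$ and which obeys the weight update, in the form given in \cite{rudin},
\begin{equation}\label{eq:update}
w_{t+1}=\frac{w_t}{\one+r_t\eta_t}.
\end{equation}
A \textbf{two-sided} run is indexed by $\mathbb{Z}$ instead. A run is \textbf{optimal} if $\eta_t$ always maximizes $\ip{w_t}{\eta}$ over $\cH$. It \textbf{follows a rule} if $\eta_t=\chi(w_t)$ for a fixed function $\chi:\Delta\to\cH$.
\end{definition}

Optimal AdaBoost with a fixed order of preference among hypotheses follows a rule. We allow any initial vector $w_0$ and will say when it is uniform. The support of $w_t$ never changes. The misclassified points have mass $(1-r_t)/2$ before the update and $1/2$ after it. For $u\in\Delta$ and $\rho\in(0,1)$ we also have
\begin{equation}\label{eq:mass}
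\sum_i\frac{u_i}{1+\rho\eta_i}=\frac{1-\rho\ip{u}{\eta}}{1-\rho^2},
\end{equation}
which equals $1$ exactly when $\ip{u}{\eta}=\rho$.

\begin{definition}[mistake lattice \cite{sned}]
The \textbf{lattice} of a run is the array with columns $\eta_0,\eta_1,\dots$. It has the \textbf{periodic learning condition} $\nabla$ if no row contains two consecutive entries $-1$.
\end{definition}

\begin{definition}[component]
Let $E\subset(0,1)$ be finite. An \textbf{$E$-step} leads from $u\in\Delta$ to $u/(\one+\rho\eta)$, where $\eta\in\cH$ and $\rho=\ip{u}{\eta}\in E$. The \textbf{component} $\cC_E(u)$ consists of all vectors reachable from $u$ by $E$-steps, each taken forwards or backwards.
\end{definition}

\begin{definition}[tie]
A vector $u\in\Delta$ is a \textbf{tie} if two maximizers of $\ip{u}{\eta}$ over $\cH$ differ at some $i$ with $u_i>0$.
\end{definition}

Excluding ties in the limit is a condition of the kind used in \cite{ortiz}. Throughout, $\varphi=(1+\sqrt5)/2$.

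\section{A closer look at cycles on the Farey map}
The inverse branches of the Farey map are
\[L(x)=\frac{x}{1+x}\quad\text{and}\quad R(x)=\frac1{1+x}.\]
A sequence $(\rho_t)$ in $(0,1)$ \textbf{follows the Farey branches} if $\rho_{t+1}\in\{L(\rho_t),R(\rho_t)\}$ for all $t$. If it is also periodic we call it a \textbf{Farey cycle}. The two examples in \cite{sned} are the constant $\varphi^{-1}$ and the $2$-cycle $(1/\sqrt2,\sqrt2-1)$.

Say that a pair $(w,\eta)$ with edge $r$ \textbf{splits rationally} if the data points fall into three blocks $A,J,K$ of masses $\frac12,\frac{1-r}2,\frac r2$, where $J$ is the set of mistakes and each weight is a positive rational multiple of the mass of its block. Under $\nabla$ one takes $A$ to be the previous set of mistakes. Once points of weight zero are discarded, the rationality assumption of \cite{sned} then says that every iteration splits rationally. So the following contains the uniqueness theorem proved there.

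\begin{proposition}[\hyperlink{p1}{Proof}]\label{prop:three}
Let two runs have the same edges, which are irrational and follow the Farey branches. Suppose they have the same pair $(w_j,\eta_j)$ at one iteration $j$, and that this pair splits rationally. Then they agree at all $t\geq j$. If both satisfy $\nabla$, they agree at all $t$, and their lattice has only three distinct rows.
\end{proposition}

Those assumptions thus describe a three-point data set with repeated points. Outside that case we must decide how ties are broken.

\begin{example}\label{ex:six}
Take six points and all dichotomies with exactly two mistakes, and let
\[w_0=\frac{1}{2\varphi^4}\,(1,\varphi,\varphi,\varphi^2,\varphi^2,\varphi^3).\]
An optimal dichotomy errs on the first point and on either the second or the third, and its edge is $1-(1+\varphi)/\varphi^4=\varphi^{-1}$. The update multiplies these two weights by $\varphi^2$ and the others by $\varphi^{-1}$. The result is a permutation of $w_0$ in which the two points just missed carry $\varphi^2$ and $\varphi^3$, so neither is missed next. Every optimal run from $w_0$ therefore satisfies $\nabla$ and has constant edge $\varphi^{-1}$. There are two choices at every iteration, so these runs can agree and later separate, and uncountably many of them are aperiodic.
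\end{example}

The $2$-cycle above was obtained in \cite{sned} by choosing hypotheses non-optimally. This was unavoidable.

\begin{proposition}\label{prop:golden}
If an optimal run has $r_t-\rho_t\to0$ for a Farey cycle $(\rho_t)$, then $\rho_t=\varphi^{-1}$ for all $t$.
\end{proposition}
\begin{proof}
At iteration $t$ every dichotomy has error at least $(1-r_t)/2$, and the update divides no weight by more than $1+r_t$. Hence $1-r_{t+1}\geq(1-r_t)/(1+r_t)$, and in the limit $\rho_{t+1}\leq2\rho_t/(1+\rho_t)$. So $R$ can be applied only when $\rho_t\geq\frac12$. Since $L<\frac12$ on $(0,1)$, $R$ never follows $L$, and a cycle uses only one branch. It cannot be $L$, because $L(x)<x$. The map $R\circ R$ is a contraction of $[0,1]$, so the only periodic point of $R$ is $\varphi^{-1}$.
\end{proof}

\section{How cycling edges confine the weights}
Although the runs in Example~\ref{ex:six} branch forever, together they visit finitely many weight vectors. Our main theorem says that this always happens.

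\begin{theorem}[\hyperlink{p2}{Proof}]\label{thm:finite}
Let $E\subset(0,1)$ have $k$ elements. Then every component $\cC_E(u)$ has at most
\[N=(2km)^{2^{n-1}-1}\]
elements. In particular, the following hold for runs whose edges lie in $E$.
\begin{enumerate}
\item[(a)] All runs through a given vector have their weights, both earlier and later, in one set of at most $N$ vectors.
\item[(b)] If a run follows a rule, then its weights and its lattice are periodic from iteration $N$ on, with period at most $N$.
\item[(c)] If two runs follow the same rule and agree at one iteration, then they agree at all iterations $t\geq N$.
\end{enumerate}
For two-sided runs, (b) and (c) hold at all iterations.
\end{theorem}

The edges may appear in any order here, and the run need not be optimal. The idea of the proof comes from Eqn.~\ref{eq:mass}. Prescribing the dichotomy and the edge of a step imposes a linear equation on the weights. At most $n-1$ such equations are independent on the simplex, and positivity prevents the dynamics from carrying a solution set onto itself in a nontrivial way.

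\begin{remark}
The finiteness of a component can also be deduced from a deep theorem on unit equations \cite[Thm.\ 1.1]{ess}. It states that $\sum_{i=1}^n a_iz_i=1$, with nonzero coefficients, has at most $\exp((6n)^{3n}(d+1))$ solutions without vanishing subsums in a subgroup of $(\mathbb{C}^*)^n$ of rank $d$. With $d\leq km$ this gives a bound exponential in $k$. Our proof is elementary and gives a bound polynomial in $k$. For instance, if $w_0,\dots,w_T$ are distinct, then $r_0,\dots,r_{T-1}$ include at least $T^{1/(2^{n-1}-1)}/(2m)$ different values.
\end{remark}

In practice the edges only approach their cycle, and some weights tend to zero. The next theorem allows both.

\begin{theorem}[\hyperlink{p3}{Proof}]\label{thm:limit}
Let $E$ and $N$ be as above. Suppose a run has $r_t-\rho_t\to0$ for some sequence $\rho_t\in E$, and let $\Omega$ be the set of limit points of its weights.
\begin{enumerate}
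\item[(a)] If $\sum_t|r_t-\rho_t|<\infty$, then $|\Omega|\leq N$. Moreover there are $t_0$, $C$ and a run $(u_t,\eta_t)_{t\geq t_0}$, with the same dichotomies and with edges exactly $\rho_t$, such that
\[\|w_t-u_t\|_1\leq C\sum_{s\geq t}|r_s-\rho_s|.\]
\item[(b)] If the run is optimal and $\Omega$ contains no tie, then every point of $\Omega$ starts a periodic optimal run of period at most $N$. Also $w_{t+N!}-w_t\to0$, and every row $i$ of the lattice with $\liminf_t w_{i,t}>0$ is eventually periodic.
\item[(c)] Under the hypotheses of both (a) and (b), the weights converge to a cycle of period at most $N$, at the rate given in (a).
\end{enumerate}
\end{theorem}

The optimal edge is a Lipschitz function of the weights. So for an optimal run with no limiting tie and with edges bounded away from $0$ and $1$, \emph{the weights converge exponentially to a cycle if and only if the edges do}.

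\begin{remark}
Wang's counterexample \cite{wang} is a product of two systems that approach a common finite orbit geometrically, each being updated with positive frequency. It thus satisfies the hypothesis of (a), while its weights converge to no cycle. The two factors tie in the limit, so (c) is false without the condition on ties.
\end{remark}

\section{Which edge cycles AdaBoost can induce}
We can now describe all limiting edge cycles. The data set and the hypothesis space are allowed to vary in this section. A tuple $(\rho_0,\dots,\rho_{k-1})$ is extended to all integer indices with period $k$.

\begin{theorem}[\hyperlink{p4}{Proof}]\label{thm:class}
For $(\rho_0,\dots,\rho_{k-1})\in(0,1)^k$ the following are equivalent.
\begin{enumerate}
\item[(i)] Some run on a finite data set has $r_t-\rho_t\to0$.
\item[(ii)] Some periodic run on a finite data set has $r_t=\rho_t$ for all $t$.
\item[(iii)] There are integers $q$ and $p_0,\dots,p_{k-1}$ with $0<p_s<q$ such that
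\begin{equation}\label{eq:relation}
\prod_{s=0}^{k-1}(1-\rho_s)^{p_s}(1+\rho_s)^{q-p_s}=1.
\end{equation}
\end{enumerate}
If these hold and every $\rho_s$ is rational, the run in (ii) may be started from uniform weights.
\end{theorem}

The step from (ii) to (iii) is the familiar observation that a positive weight returns to its value after one cycle \cite{rudin}. In \cite{smooth} it is shown, for a cycle of weights with equal edges, that all support vectors are misclassified equally often. The new points are that (i) assumes nothing about the weights or the rate of convergence, and that the relation is sufficient.

\begin{example}
For $k\geq2$, $p_s=1$ and $q=3$, the solutions of Eqn.~\ref{eq:relation} near $(\varphi^{-1},\dots,\varphi^{-1})$ form a hypersurface, while there are only countably many Farey cycles. The tuple $(\frac13,\frac13,\frac12,\frac12,\frac12)$ satisfies the relation with $q=6$ and $p=(3,3,2,2,2)$, where it reads $(8/9)^6(9/8)^6=1$. So AdaBoost with a suitable weak learner can return exactly to its uniform initial weights.
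\end{example}

Proposition~\ref{prop:golden} shows that optimal runs reach only some of these cycles. For $k=1$ they reach all of them. Given integers $0<p<q$, the function $p\log(1-r)+(q-p)\log(1+r)$ is strictly concave, vanishes at $0$ with slope $q-2p$, and tends to $-\infty$ as $r\to1$. It has a zero in $(0,1)$ exactly when $q>2p$. This zero is unique and depends only on $p/q$, and we call it $r(p/q)$.

\begin{theorem}[\hyperlink{p5}{Proof}]\label{thm:const}
If the edges of any run converge to $r\in(0,1)$, then $r=r(p/q)$ for a rational $p/q\in(0,\frac12)$.

Conversely, let $p\geq1$ and $q>2p$. Take as data points the $p$-element subsets $S$ of $\{0,\dots,q-1\}$, and take $q$ hypotheses, where hypothesis $j$ misclassifies $S$ exactly when $j\in S$. Then every optimal run from uniform weights converges exponentially to a cycle of least period $q$, and $r_t\to r(p/q)$.
\end{theorem}

The case $p=1$, in which each hypothesis misses one point, is a family for which stable cycles were found in \cite{rudin}. For $p\geq2$ any two hypotheses share a mistake, so $\nabla$ fails at every iteration. In particular $(p,q)=(2,6)$ gives fifteen points on which the edges tend to $r(1/3)=\varphi^{-1}$ without $\nabla$. The golden edge alone therefore does not certify the periodic learning condition, as was suggested in \cite[App.\ B]{sned}.

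\section{Discussion}
The link between edges and weights needs only the multiplicative form of the update and the positivity of the weights. The Farey cycles are a countable family among the solutions of Eqn.~\ref{eq:relation}. For Optimal AdaBoost the golden edge is the only Farey cycle, and it is the member $1/3$ of a family of limits indexed by the rationals in $(0,\frac12)$.

Three questions remain. We do not claim that the doubly exponential dependence of $N$ on $n$ is sharp. We do not know whether summability can be removed from Theorem~\ref{thm:limit}(c), since part (b) leaves room for a slow drift along a continuum of cycles. Finally, for $k\geq2$ we have not determined which solutions of Eqn.~\ref{eq:relation} belong to optimal runs.

\appendix
\section{Proofs of the results}\label{app}

\hypertarget{p1}{}
\begin{proof}[\bf Proof of Proposition~\ref{prop:three}]
Suppose that $(w_t,\eta_t)$ splits rationally into $A,J,K$, and put $r=r_t$. We show that the neighboring pairs are determined by this pair and the edges, and that they split rationally into the same three blocks. Induction then gives all the claims.

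At iteration $t+1$ the blocks $A,K,J$ have masses
\[a=\frac1{2(1+r)},\qquad b=\frac r{2(1+r)},\qquad a+b=\frac12 .\]
The numbers $a,b$ are linearly independent over $\mathbb{Q}$. The next set of mistakes takes rational fractions $x,y,z\in[0,1]$ of these three masses, so its mass is $(x+z)a+(y+z)b$. This must equal $(1-r_{t+1})/2$, which is $a$ if $r_{t+1}=L(r)$ and $b$ if $r_{t+1}=R(r)$. Hence $(x,y,z)$ is $(1,0,0)$ or $(0,1,0)$, and the set of mistakes is $A$ or $K$ respectively. The other of these two blocks has mass $r_{t+1}/2$, and ratios within blocks are unchanged.

Now assume $\nabla$. The set of mistakes at iteration $t-1$ avoids $J$ and has $w_t$-mass $\frac12$. It takes rational fractions $x,y$ of $A,K$ with $x+yr=1$, so it equals $A$. This determines $\eta_{t-1}$ and $w_{t-1}=w_t(\one+r'\eta_{t-1})$, where $r'=r_{t-1}$. The $w_{t-1}$-masses of $A,J,K$ are $\frac{1-r'}2,\frac12,\frac{r'}2$ if $r=L(r')$, and $\frac{1-r'}2,\frac{r'}2,\frac12$ if $r=R(r')$. So this pair also splits rationally.
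\end{proof}

\hypertarget{p2}{}
\begin{proof}[\bf Proof of Theorem~\ref{thm:finite}]
All vectors in a component have the same support. Deleting the other coordinates does not increase $N$, so we assume that $u$ is positive. Let $G$ be the set of vectors $(\one+\rho\eta)^{\pm1}$ with $\rho\in E$ and $\eta\in\cH$. It is closed under inversion, $|G|\leq2km$, and an $E$-step in either direction is a multiplication by an element of $G$.

Call a set $D$ of positive vectors \emph{connected} if $\one\in D$ and each element of $D$ can be reached from $\one$, without leaving $D$, by successive multiplications by elements of $G$. A \emph{flat} is a nonempty set of the form
\[F(D)=\{v\in(0,\infty)^n:\ \ip{v}{x}=1\text{ for all }x\in D\}\]
with $D$ connected. It lies in $\Delta$ because $\one\in D$. It is the intersection of the open positive orthant with an affine space of dimension $n-\operatorname{rank}D$, so $\operatorname{rank}D$ depends only on the flat. We call this number the rank of the flat. Let $f_j$ be the number of flats of rank $j$, for $1\leq j\leq n$. The only flat of rank $1$ is the open simplex, so $f_1=1$.

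For a flat $F$, let $S(F)$ be the union of all connected sets $D$ with $F\subset F(D)$. Then $S(F)$ is connected and $F(S(F))=F$.

\emph{Step 1. If $F$ has rank $j$, then $|S(F)|\leq f_j$.} Let $x\in S(F)$. Since $G$ is closed under inversion, $x^{-1}S(F)$ is connected. The flat it defines is $xF$, which again has rank $j$. It remains to show that $x\mapsto xF$ is injective. If $xF=yF$, then multiplication by $z=y/x$ maps $xF$ to itself. For any $v\in xF$ the vectors $v,vz,vz^2$ then all lie in $\Delta$, so
\[\sum_iv_i(z_i-1)^2=1-2+1=0 .\]
As $v$ is positive, $z=\one$.

\emph{Step 2. We have $f_{j+1}\leq|G|f_j^2$.} Let $F(D)$ be a flat of rank $j+1$. Choose a basis of the span of $D$ inside $D$, together with paths in $D$ from $\one$ to its members. Adding the points of these paths one at a time gives connected sets $\{\one\}=D_0\subset D_1\subset\cdots$ whose rank grows by at most one at each stage and reaches $j+1$. Let $D_l$ be the first of rank $j+1$. The affine spaces defined by $D$ and $D_l$ are nested, nonempty and of equal dimension, so $F(D)=F(D_l)$. The flat $F'=F(D_{l-1})$ has rank $j$, and the point added last is $xg$ with $x\in D_{l-1}\subset S(F')$ and $g\in G$. Thus
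\[F(D)=\{v\in F':\ip{v}{xg}=1\}.\]
There are at most $f_j$ choices of $F'$, at most $f_j$ choices of $x$ by Step 1, and $|G|$ choices of $g$.

\emph{Step 3. Conclusion.} Step 2 says that $|G|f_{j+1}\leq(|G|f_j)^2$. By induction $f_j\leq|G|^{2^{j-1}-1}\leq N$. The set $D=u^{-1}\cC_E(u)$ is connected and $u\in F(D)$, so $F(D)$ is a flat. Since $D\subset S(F(D))$, Step 1 gives $|\cC_E(u)|\leq N$. Part (a) is immediate.

For (b), two of $w_0,\dots,w_N$ coincide, and the rule repeats the stretch between them forever. In particular the run has period $N!$ from iteration $N$ on. For (c), runs that agree at iteration $j$ agree at all later ones. For $t\geq N$ each run has the same pair at $t$ as at $t+jN!\geq j$, so they agree at $t$. For two-sided runs, apply these arguments from an arbitrarily early starting iteration.
\end{proof}

\hypertarget{p3}{}
\begin{proof}[\bf Proof of Theorem~\ref{thm:limit}]
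(a) All $r_t$ and $\rho_t$ lie in a compact subinterval of $(0,1)$. So there is a constant $C_0$ with
\[\left|\log\frac{1\pm r_t}{1\pm\rho_t}\right|\leq\delta_t:=C_0|r_t-\rho_t| .\]
Put $\tau_t=\sum_{s\geq t}\delta_s$. Fix $v\in\Omega$ with support $I$, and let $\cC=\cC_E(v)$, which has at most $N$ elements. Every $w_t$ is positive on $I$. For $u\in\cC$ define $d(w_t,u)=\max_{i\in I}|\log(w_{i,t}/u_i)|$. Since both vectors have total mass $1$, this also controls the coordinates outside $I$:
\begin{equation}\label{eq:l1}
\|w_t-u\|_1=2\sum_{i\in I}\max(u_i-w_{i,t},0)\leq2\,d(w_t,u).
\end{equation}

As $\cC$, $\cH$ and $E$ are finite, there is $\gamma>0$ with two properties. Distinct points of $\cC$ are at $\ell_1$-distance at least $3\gamma$. Also, $|\ip{u}{\eta}-\rho|<3\gamma$ implies $\ip{u}{\eta}=\rho$ for $u\in\cC$, $\eta\in\cH$ and $\rho\in E$. Choose $t_0$ so that $d(w_{t_0},v)+\tau_{t_0}<\gamma$ and $|r_t-\rho_t|<\gamma$ for all $t\geq t_0$, and set $u_{t_0}=v$.

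Suppose $u_t\in\cC$ has been defined with $d(w_t,u_t)+\tau_t<\gamma$. By Eqn.~\ref{eq:l1} we have $|\ip{u_t}{\eta_t}-\rho_t|<3\gamma$, so $\ip{u_t}{\eta_t}=\rho_t$. Hence $u_{t+1}=u_t/(\one+\rho_t\eta_t)$ lies in $\cC$, and comparing the two updates gives
\begin{equation}\label{eq:drift}
|d(w_{t+1},u_{t+1})-d(w_t,u_t)|\leq\delta_t .
\end{equation}
So $d(w_{t+1},u_{t+1})+\tau_{t+1}<\gamma$, and the construction continues forever.

Take $t_j\to\infty$ with $w_{t_j}\to v$. For large $j$ we have $\|u_{t_j}-v\|_1<3\gamma$, so $u_{t_j}=v$ and $d(w_{t_j},u_{t_j})\to0$. Summing Eqn.~\ref{eq:drift} from $t$ to $t_j-1$ and letting $j\to\infty$ gives $d(w_t,u_t)\leq\tau_t$. Thus $\|w_t-u_t\|_1\leq2\tau_t$ and $\Omega\subset\cC$.

(b) Let $w_{t_j}\to u$ with $t_j\to\infty$. Along any subsequence on which $\eta_{t_j}=\eta$ and $\rho_{t_j}=\rho$ are constant, $\eta$ is a maximizer at $u$, $\ip{u}{\eta}=\rho\in E$, and $w_{t_j+1}\to u/(\one+\rho\eta)$. Because $u$ is not a tie, this limit depends only on $u$. Call it $T(u)$. We obtain a map $T:\Omega\to\Omega$, acting by optimal $E$-steps, such that $w_{t_j}\to u$ implies $w_{t_j+1}\to T(u)$.

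The map $T$ is onto, since any limit point of $(w_{t_j-1})$ is a preimage of $u$. Images and preimages of a point lie in its component. So $T$ maps the set $\Omega\cap\cC_E(u)$, of size at most $N$, onto itself, and is a permutation of it. Every $u\in\Omega$ is therefore periodic with period at most $N$, and $T^{N!}$ is the identity. Thus $w_{t_j}\to u$ implies $w_{t_j+N!}\to u$, and compactness gives $w_{t+N!}-w_t\to0$.

Suppose that $\liminf_tw_{i,t}>0$ and that $\eta_{i,t+N!}\neq\eta_{i,t}$ for infinitely many $t$. Along a subsequence of these, both dichotomies are constant and both $w_t$ and $w_{t+N!}$ tend to some $u\in\Omega$ with $u_i>0$. Then $u$ is a tie, which is a contradiction.

(c) The pairs $(u_t,u_{t+1})$ from (a) take finitely many values. Since $w_t-u_t\to0$, any value taken infinitely often has the form $(u,T(u))$ with $u\in\Omega$. So $(u_t)$ eventually follows one periodic orbit of $T$.
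\end{proof}

\hypertarget{p4}{}
\begin{proof}[\bf Proof of Theorem~\ref{thm:class}]
Clearly (ii) implies (i).

\emph{(i) implies (ii).} By a diagonal argument there are multiples $t_j\to\infty$ of $k$ such that $(w_{t_j+t},\eta_{t_j+t})$ converges for every $t\geq0$. The limit is a run whose weights we call $u_t$ and whose edges are exactly $\rho_t$. By Theorem~\ref{thm:finite} we have $u_{ak}=u_{bk}$ for some $a<b$. Repeating this stretch gives a periodic run.

\emph{(ii) implies (iii).} Delete the points of weight zero, leaving $n$ points, and let $ck$ be a period of the run. Then $\prod_{t<ck}(1+\rho_t\eta_{i,t})=1$ for each $i$. The product of these $n$ identities is Eqn.~\ref{eq:relation} with $q=cn$, where $p_s$ counts the mistakes made at iterations $t\equiv s\pmod k$ in one period. Each $\eta_t$ takes both signs because $0<\rho_t<1$, so $0<p_s<q$.

\emph{(iii) implies (ii).} For a sequence of signs $\sigma=(\sigma_0,\sigma_1,\dots)$ put
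\[X_t(\sigma)=\prod_{0\leq j<t}(1+\sigma_j\rho_j)^{-1}.\]
Call a finite word $\sigma$ \emph{closed} if its length $Q$ is a positive multiple of $k$ and $X_Q(\sigma)=1$. Its \emph{profile} $M(\sigma)\in\mathbb{R}^k$ is given by
\[M_s(\sigma)=\sum_{0\leq t<Q,\ t\equiv s\ (\mathrm{mod}\ k)}X_t(\sigma).\]

\emph{Step 1. It suffices to write $\one=\sum_l\beta_lM(\sigma^l)$ with finitely many closed words $\sigma^l$ and $\beta_l>0$.} Let $\sigma^l$ have length $Q_l$ and extend it periodically, so that $X_t(\sigma^l)$ has period $Q_l$. Introduce a data point $(l,h)$ for each $h\in\{0,k,\dots,Q_l-k\}$, and set
\[w_{(l,h),t}=\beta_lX_{t+h}(\sigma^l),\qquad\eta_{(l,h),t}=\sigma^l_{t+h}.\]
Then $w_{t+1}=w_t/(\one+\rho_t\eta_t)$, and the total mass of $w_t$ is $\sum_l\beta_lM_{t\bmod k}(\sigma^l)=1$ for every $t$. Eqn.~\ref{eq:mass} gives $\ip{w_t}{\eta_t}=\rho_t$, so this is the required run, with $\cH$ the set of dichotomies used.

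If all $\rho_s$ are rational then so are the profiles. By Carath\'eodory's theorem we may take the profiles used to be linearly independent, which makes the $\beta_l$ rational. Then $w_0$ is rational, and replacing each point by a suitable number of identical copies makes it uniform.

Suppose from now on that $\one$ is not in the convex cone generated by the profiles. Then there is a nonzero $c\in\mathbb{R}^k$, which we extend with period $k$, such that
\begin{equation}\label{eq:sep}
\sum_{s=0}^{k-1}c_s\leq0\qquad\text{and}\qquad\sum_{t=0}^{Q-1}c_tX_t(\sigma)\geq0\ \text{ for every closed word }\sigma .
\end{equation}
Define
\[U_s=\inf_\sigma\ \sum_{t\geq s}c_t\prod_{s\leq j<t}(1+\sigma_j\rho_j)^{-1},\]
where $\sigma$ ranges over infinite sign sequences that are eventually $+1$. Each series converges geometrically, and $U_{s+k}=U_s$.

\emph{Step 2. We have $U_0>-\infty$.} Divide sequences into blocks of $k$ letters, numbered from $0$. Fix $\sigma$ equal to $+1$ from block $\ell$ on. For an integer $a>\ell$ form a word $\sigma^{(a)}$ of $aq$ blocks as follows. Its first $\ell$ blocks are those of $\sigma$. In each residue class $s$ modulo $k$, fill the remaining positions with plus signs followed by minus signs, so that the class has $ap_s$ minus signs in total. Since $0<p_s<q$, this is possible and adds at least $a-\ell$ signs of each kind. By Eqn.~\ref{eq:relation} the word is closed.

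Put $b=aq-(a-\ell)\geq a$. Blocks $\ell,\dots,a-1$ contain only plus signs, and blocks $b,\dots,aq-1$ contain only minus signs. Writing $Y_i=X_{ik}(\sigma^{(a)})$ and using $Y_{aq}=1$, we get
\[Y_a=X_{\ell k}(\sigma)\prod_s(1+\rho_s)^{-(a-\ell)},\qquad Y_b=\prod_s(1-\rho_s)^{a-\ell}.\]
Both are exponentially small in $a$. For $i\geq\ell$ the ratio $Y_{i+1}/Y_i$ is nondecreasing, because signs only change from plus to minus. So $\log Y_i$ is convex there, and $Y_i\leq\max(Y_a,Y_b)$ for $a\leq i\leq b$.

Apply Eqn.~\ref{eq:sep} to $\sigma^{(a)}$ and let $a\to\infty$. The contribution of the first $a$ blocks tends to $\sum_{t\geq0}c_tX_t(\sigma)$. Blocks $a,\dots,b-1$ contribute at most $aqk$ exponentially small terms. The contribution of the remaining blocks tends to
\[V=\sum_{t<0}c_t\prod_{t\leq j<0}(1-\rho_j),\]
which is finite and independent of $\sigma$. Therefore $U_0\geq-V$.

\emph{Step 3. A contradiction.} Separating the first sign, as in dynamic programming, gives
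\[U_s=c_s+\min\left\{\frac{U_{s+1}}{1+\rho_s},\frac{U_{s+1}}{1-\rho_s}\right\}.\]
Since $U_0$ is finite, so are $U_1,U_2,\dots$. One denominator exceeds $1$ and the other lies in $(0,1)$. Hence $U_s\leq c_s+U_{s+1}$, with equality only if $U_{s+1}=0$. Summing over a period gives $\sum_sc_s\geq0$, so by Eqn.~\ref{eq:sep} equality holds for every $s$. Then all $U_s$ vanish, and so do all $c_s$. This contradicts $c\neq0$.
\end{proof}

\hypertarget{p5}{}
\begin{proof}[\bf Proof of Theorem~\ref{thm:const}]
The first claim is Theorem~\ref{thm:class} with $k=1$. For the converse, let $e_j$ denote the elementary symmetric polynomials, with $e_0=1$ and $e_{-1}=0$.

\emph{Step 1. A scalar recurrence.} Up to normalization, choosing hypothesis $j$ with edge $r$ multiplies the weights of the sets containing $j$ by $(1+r)/(1-r)$. So the weights always have the form $w(S)=\prod_{j\in S}\xi_j/e_p(\xi)$ for positive parameters $\xi_0,\dots,\xi_{q-1}$, initially all $1$. The error of hypothesis $i$ minus that of hypothesis $j$ is
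\[(\xi_i-\xi_j)\,\frac{e_{p-1}(\xi_l:l\neq i,j)}{e_p(\xi)} .\]
Hence the optimal hypotheses are those with the smallest parameter. The errors are positive and sum to $p<q/2$, so the optimal edge lies in $(0,1)$. After the update the chosen hypothesis has error $\frac12$. This means that its parameter is replaced by the value of $\Phi=e_p/e_{p-1}$ at the other $q-1$ parameters.

The function $\Phi$ is symmetric and homogeneous of degree one. Its partial derivative in any variable has the sign of $e_{p-1}^2-e_pe_{p-2}$, evaluated at the other $q-2\geq p$ variables. This is positive, trivially for $p=1$ and by Newton's inequalities \cite[\S2.22]{hlp} for $p\geq2$. Define
\[z_0=\dots=z_{q-1}=1,\qquad z_{t+q}=\Phi(z_{t+1},\dots,z_{t+q-1}).\]
Then $z_q=(q-p)/p>1$, and strict monotonicity of $\Phi$ gives $z_{q-1}<z_q<z_{q+1}<\cdots$ by induction. So at iteration $t$ the parameters are $z_t,\dots,z_{t+q-1}$, and $z_t$ is replaced by $z_{t+q}$. The first $q$ iterations use each hypothesis once, in an order fixed by the tie-breaking. After relabeling, iteration $t$ uses hypothesis $t\bmod q$.

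\emph{Step 2. Convergence.} We use the usual contraction argument for monotone homogeneous maps. The value $\Phi(\lambda^{1-q},\dots,\lambda^{-1})$ is continuous in $\lambda$, exceeds $1$ at $\lambda=1$, and is at most $\lambda^{-1}(q-p)/p$ for $\lambda\geq1$. So it equals $1$ for some $\lambda>1$. Put $\zeta_t=z_t\lambda^{-t}$. Then $\zeta_{t+q}=\Psi(\zeta_{t+1},\dots,\zeta_{t+q-1})$, where
\[\Psi(v_1,\dots,v_{q-1})=\Phi(\lambda^{1-q}v_1,\dots,\lambda^{-1}v_{q-1}).\]
This function is increasing and $\Psi(a,\dots,a)=a$. So once $q-1$ consecutive terms $\zeta_{t+1},\dots,\zeta_{t+q-1}$ lie in an interval, all later terms do. In particular the arguments of $\Psi$ stay in a compact cube in the positive orthant, on which all its partial derivatives are at least some $\kappa\in(0,1)$.

Let such a window of $q-1$ terms have minimum $a$ and maximum $b$. On $[a,b]^{q-1}$ we have $\Psi(v)\geq a+\kappa\max_i(v_i-a)$. Each new term has its predecessor among its arguments, so the $j$-th new term is at least $a+\kappa^j(b-a)$. The next $q-1$ terms therefore lie in a subinterval of $[a,b]$ of length at most $(1-\kappa^{q-1})(b-a)$. Hence $\zeta_t$ converges exponentially to a positive limit.

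\emph{Step 3. The limit cycle.} It follows that $w_t$ is exponentially close to the positive weight vector in which hypothesis $(t+j)\bmod q$ has parameter $\lambda^j$, for $0\leq j<q$. These vectors form a cycle. Its least period is $q$, because the unique optimal hypothesis at the $t$-th vector is $t\bmod q$. Also
\[\frac{1+r_t}{1-r_t}=\frac{z_{t+q}}{z_t}\to\lambda^q>1,\]
so $r_t\to r$ for some $r\in(0,1)$. Each data point is misclassified $p$ times per period, and its limiting weight is positive. Passing to the limit in $q$ consecutive updates gives $(1-r)^p(1+r)^{q-p}=1$, that is, $r=r(p/q)$.
\end{proof}

\end{document}
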